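# Random Reshuffle Can Decide Whether the Limit of SGD Generalizes on Smooth Convex Losses with Coherent Minimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

When $L$-smooth convex sample losses share a minimizer, SGD with a constant step size $\eta\le 1/L$ converges to a point that fits all the training data. We study which point it selects and how the sampling scheme affects its test loss. For each such $\eta$, we construct one smooth, convex, noiseless learning problem on a Hilbert space, independent of the sample size $n$, that separates the schemes. The limiting test loss is $O(n2^{-n})$ under random reshuffle, but stays bounded away from zero as $n\to\infty$ under sampling with replacement. A second problem reverses the roles. No such separation occurs when gradient descent on the population loss converges in norm from every initial point, and hence none occurs in a fixed finite dimension. The proof uses a comparison with gradient flow that holds at every epoch and needs no strong convexity. With $\gamma=\eta L$ and unit initial distance to the solution set, the worst-case mean squared distance between the limits of SGD and gradient flow has order $\gamma$ under sampling with replacement, $\min\{\gamma,n\gamma^2\}$ under random reshuffle, and $\min\{1,n^2\gamma^2\}$ under a fixed order. The matching lower bounds are proved for even $n$.

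## 1 Introduction

Given independent samples $z_1,\dots,z_n$, a model is trained by solving

$$
\min_{\theta}\ f(\theta):=\frac1n\sum_{i=1}^n\ell_i(\theta),\qquad \ell_i(\theta):=\ell(\theta;z_i),\tag{P}
$$

and it is evaluated by the test loss $F(\theta):=\mathbb E_z\,\ell(\theta;z)$. Stochastic gradient descent (SGD) can draw the samples with replacement (*random sampling*), in a new random order in each epoch (*random reshuffle*), or in one fixed order (*incremental sampling*).

Over-parameterized models can minimize all the sample losses at once. Ma & Zhou (2020) call this *full minimizer coherence*. They showed that every trajectory of SGD with random reshuffle then converges to some global minimizer at a constant step size, and they obtained a better rate bound for random reshuffle than for random sampling. Their theorem does not identify the minimizer, and they left the generalization of the different schemes to future work.

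These two issues are linked. At the limit, every scheme has zero training loss, so the schemes can differ only through the minimizer that they select. In the familiar convex models they do not differ at all. For least squares, for example, they all select the minimizer nearest to the initial point. This leads to three questions.

- For general convex losses, how much does the selected minimizer depend on the sampling scheme?
- Can one scheme learn a problem that another fails to learn, however much data it receives?
- Which properties of the model rule this out?

### 1.1 Our Contributions

All the results concern convex $L$-smooth losses with a common minimizer and a constant step size with $\gamma:=\eta L\le1$.

- **The sampling scheme can decide whether the limit generalizes (Theorem 2).** For each $\eta$ there is a single problem on $\ell^2$ on which the limiting test loss is $O(n2^{-n})$ under random reshuffle and incremental sampling, and is $\Omega(\gamma^2)$ for all large $n$ under random sampling. A second problem exchanges the roles of random reshuffle and random sampling. On a third, both fail for every $n$ and every such $\eta$. In all three problems, the training minimizer nearest to the initial point has zero test loss.
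- **Trajectory convergence on the population loss rules this out (Proposition 3).** If gradient descent on $F$ converges in norm from every initial point, then all three schemes generalize, and their limits have the same asymptotic distribution.
- **Sharp bounds on the selected minimizer (Theorem 1, Propositions 1 and 2).** For each scheme we bound the distance between SGD and gradient flow at every epoch and at the limit. The bounds involve neither the dimension nor a condition number. For even $n$, one example in $\mathbb R^3$ attains all of them up to constants.

The separation is a worst-case statement about training to convergence. The constructions converge extremely slowly, and we give no bound on the number of epochs that they need.

### 1.2 Related Works

**Convergence of SGD with random reshuffle.** Rates for the training loss are given by Nagaraj et al. (2019), Mishchenko et al. (2020) and, under over-parameterization, Fan et al. (2023). Liu (2026) treats smooth convex losses at step sizes of order $1/L$. Our proof of Theorem 1 uses the exchange coupling of Nagaraj et al. and a moving version of the auxiliary sequence of Mishchenko et al.

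**Implicit bias.** For linear models, the limit or the limiting direction does not depend on the sampling scheme (Gunasekar et al., 2018; Nacson et al., 2019). Smith et al. (2021) derive a modified loss for one epoch of random reshuffle at a small step size. Wu et al. (2023) show that shuffling changes the limit under batch normalization, where the batches change the objective itself. Baillon et al. (2014) relate under-relaxed cyclic iterations to a continuous flow as the step size vanishes.

**Generalization of SGD.** Stability analysis (Hardt et al., 2016; Lei & Ying, 2020) gives the same worst-case guarantees for a broad class of sampling schemes (Nikolakakis et al., 2023). These guarantees become vacuous as training continues. Zhang et al. (2023) conjectured that the test loss nevertheless remains $O(1/n)$ for smooth convex losses with a common minimizer. The lower bounds of Amir et al. (2021), Koren et al. (2022) and Burla & Livni (2026) for gradient methods use a different problem for each $n$. Shalev-Shwartz et al. (2010) give a fixed infinite-dimensional problem on which empirical risk minimization fails, and we borrow their device of a coordinate that no training sample penalizes. We know of no earlier convex problem on which the limit of SGD generalizes under one of these sampling schemes and fails for all large $n$ under another.

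**Weak and norm convergence.** Convex gradient flows and alternating projections need not converge in norm (Baillon, 1978; Hundal, 2004). From these examples we take the idea of rotating a vector through infinitely many coordinates by small projections that nearly preserve its length.

## 2 Minimizer Coherence of a Learning Problem

The parameter $\theta$ lies in a separable real Hilbert space, which may be $\mathbb R^d$. A *problem* consists of a jointly measurable loss, a distribution of $z$, and an initial point $\theta_0$.

**Assumption 1.** Every $\ell(\cdot;z)$ is nonnegative and convex, and has an $L$-Lipschitz gradient.

**Assumption 2 (Full minimizer coherence).** The set $\Theta^\circ:=\{\theta:F(\theta)=0\}$ is nonempty.

Let $\Theta^*:=\{\theta:f(\theta)=0\}$ be the solution set of (P). By separability, $\Theta^\circ\subset\Theta^*$ almost surely. We write

$$
D:=\operatorname{dist}(\theta_0,\Theta^\circ),\qquad D_*:=\operatorname{dist}(\theta_0,\Theta^*)\le D .
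$$

No strong convexity is assumed, so $\Theta^*$ can be much larger than $\Theta^\circ$.

## 3 SGD with Different Sampling Schemes

For $0<\eta\le1/L$, SGD performs the updates

$$
\theta_{k+1}=\theta_k-\eta\nabla\ell_{\xi(k)}(\theta_k),\qquad k=0,1,\dots
$$

An epoch consists of $n$ steps. The indices $\xi(k)$ are independent of the data and follow one of three rules.

- **Random reshuffle:** the epochs use independent uniform permutations.
- **Incremental sampling:** all epochs use the same permutation.
- **Random sampling:** the indices are independent and uniform.

We compare SGD with the gradient flow $\psi'(t)=-\nabla f(\psi(t))$, $\psi(0)=\theta_0$. Define its *dissipation* as

$$
\mathcal E:=\frac1L\int_0^\infty\frac1n\sum_{i=1}^n\|\nabla\ell_i(\psi(t))\|^2\,dt .
$$

The following facts are standard. In $\mathbb R^d$, the convergence under random reshuffle is the convex case of Theorem 1 of Ma & Zhou (2020).

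**Lemma 1.** Let Assumptions 1 and 2 hold. Each SGD step and the flow are nonexpansive maps. Under each scheme, $\theta_k$ almost surely converges weakly to some $\theta_\infty\in\Theta^*$. The flow converges weakly to some $\psi_\infty\in\Theta^*$. For every $\omega\in\Theta^*$, the distance $\|\psi(t)-\omega\|$ is nonincreasing, and

$$
\|\theta_{k+1}-\omega\|^2\le\|\theta_k-\omega\|^2-\frac\eta L\|\nabla\ell_{\xi(k)}(\theta_k)\|^2,\tag{1}
$$

$$
2\mathcal E\le\|\theta_0-\omega\|^2-\|\psi_\infty-\omega\|^2 .\tag{2}
$$

In particular, $\mathcal E\le D_*^2/2$.

**Definition 1 (Limiting test loss).** With expectations over the data and the indices, let

$$
\underline R_n:=\mathbb E\,F(\theta_\infty),\qquad \overline R_n:=\mathbb E\,\limsup_{k\to\infty}F(\theta_k).
$$

Weak lower semicontinuity gives $F(\theta_\infty)\le\liminf_kF(\theta_k)$, so $\underline R_n\le\overline R_n$. We prove upper bounds for $\overline R_n$ and lower bounds for $\underline R_n$. Both therefore describe the late iterates as well as their weak limit.

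## 4 Analysis of the Limit Point

In this section the training set is fixed, and expectations are over the indices.

### 4.1 Distance to the Gradient Flow

Let $\mathrm{err}_B:=\|\theta_{nB}-\psi(\eta nB)\|^2$ and $\mathrm{err}_\infty:=\|\theta_\infty-\psi_\infty\|^2$.

**Theorem 1 (Random reshuffle).** Let Assumptions 1 and 2 hold and let $\gamma=\eta L\le1$. Under random reshuffle, for all $B\in\mathbb N\cup\{\infty\}$,

$$
\mathbb E\,\mathrm{err}_B\le27\min\{\gamma,n\gamma^2\}\,\mathcal E .
$$

The bound is informative even at $\eta=1/L$. By (2), if the flow nearly preserves its distance to some minimizer, then SGD stays close to it, however long its path is. Section 5 relies on this fact.

### 4.2 Comparison to Other Sampling Schemes

**Proposition 1 (Other schemes).** Under the same assumptions, the following hold for all $B\in\mathbb N\cup\{\infty\}$.

1. Under random sampling, $\mathbb E\,\mathrm{err}_B\le7\gamma\mathcal E$.
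2. For every sequence of permutations, and in particular under incremental sampling, $\mathrm{err}_B\le\min\{8n^2\gamma^2\mathcal E,\,4D_*^2\}$.

**Proposition 2 (Tightness).** There is an absolute constant $c>0$ such that, for every even $n$, there are $n$ convex $L$-smooth losses on $\mathbb R^3$ with a common minimizer and an initial point with $D_*>0$ for which, for all $\gamma\in(0,1]$,

$$
\mathbb E\,\mathrm{err}_\infty\ge cD_*^2\cdot
\begin{cases}
\gamma&\text{under random sampling},\\
\min\{\gamma,n\gamma^2\}&\text{under random reshuffle},\\
\min\{1,n^2\gamma^2\}&\text{under some fixed order}.
\end{cases}
$$

Up to constants, random reshuffle thus has the smallest worst-case error of the three schemes at every step size $\eta\le1/L$.

## 5 Analysis of Generalization

### 5.1 Generalization under Trajectory Convergence

**Proposition 3.** Let Assumptions 1 and 2 hold and let $\eta\le1/L$. Suppose that gradient descent on $F$ with step size $\eta$ converges in norm from every initial point. Then $\overline R_n\to0$ under each of the three schemes. Moreover, $\theta_\infty$ converges in distribution as $n\to\infty$, to the same law for all three schemes.

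The hypothesis holds in $\mathbb R^d$ by Lemma 1. It also holds for every quadratic $F$, by the spectral theorem.

### 5.2 Separation of the Sampling Schemes

Without this hypothesis, either scheme can fail while the other succeeds. This is our main result.

**Theorem 2 (Separation).** There are absolute constants $c,C>0$ with the following property. For all $L,D>0$ and $\eta\in(0,1/L]$, there are three problems on $\ell^2$ that satisfy Assumptions 1 and 2 with these values of $L$ and $D$, do not depend on $n$, and behave as follows.

1. On Problem I,
$$
\begin{aligned}
\overline R_n&\le C\,n2^{-n}LD^2&&\text{for all }n,\text{ under random reshuffle and incremental sampling},\\
\underline R_n&\ge c\,\gamma^2LD^2&&\text{for all }n\ge C/\gamma,\text{ under random sampling}.
\end{aligned}
$$
2. On Problem II, the first bound holds under random sampling and the second holds under random reshuffle.
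3. Problem III does not depend on $\eta$ either. On it, $\underline R_n\ge cLD^2$ for all $n\ge1$, under random reshuffle, random sampling and full gradient descent.

In each problem, the point of $\Theta^*$ nearest to $\theta_0$ has zero test loss. For every $N$, there are finite-dimensional problems for which the same statements hold for $n\le N$.

By (1), the test loss never exceeds $LD^2/2$. At $\eta=1/L$, the lower bounds therefore have the largest possible order. Item 3 also rules out the $O(1/n)$ bound conjectured by Zhang et al. (2023).

The separation must shrink with the step size. The function $\sqrt F$ is $\sqrt{L/2}$-Lipschitz, so Theorem 1 and Proposition 1 show that the values of $\sqrt{\underline R_n}$ under random reshuffle and random sampling differ by at most $4\sqrt{\gamma L}\,D$.

### 5.3 Construction of the Problems

By rescaling, take $L=D=1$. The model has stages $g=1,2,\dots$. Stage $g$ has coordinates $a_g,x_g,y_g,w_g$. It also has coordinates $p_g^{uu'}$ and $q_g^{uu'}$ for all distinct $u,u'\in\{1,\dots,N_g\}$, where $N_g:=g^3+1$.

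A sample $z=(b_g,u_g)_{g\ge1}$ consists of fair bits $b_g\in\{0,1\}$ and uniform *labels* $u_g\in\{1,\dots,N_g\}$, all independent.

Let $\mathbf a_g,\mathbf x_g,\mathbf y_g$ be the coordinate vectors, and set $\theta_0:=\mathbf a_1$. Put $\rho:=10^{-4}$ and $\sigma_g:=\rho/g$. Choose integers $M_g$ with $\pi^2/(4M_g\sigma_g)\le\rho2^{-g}$, and define the unit vectors

$$
\mathbf s_g:=\frac{\mathbf x_g+\mathbf y_g}{\sqrt2},\qquad
\mathbf d_g:=\sigma_g\mathbf a_{g+1}+\sqrt{1-\sigma_g^2}\,\mathbf s_g,\qquad
\mathbf v_{g,j}:=\sin\Big(\frac{j\pi}{2M_g}\Big)\mathbf a_g-\cos\Big(\frac{j\pi}{2M_g}\Big)\mathbf d_g .
$$

For a label $u$, let

$$
W_u(x,p;\beta,\nu):=\frac\beta2\sum_{u'\ne u}\Big[(p^{uu'}-\nu x)^2+(p^{u'u})^2\Big].
$$

Write $(t)_+:=\max\{t,0\}$. The loss of Problem I is the sum over all $g$ of the following terms.

$$
\begin{aligned}
\text{Transport:}\quad&\sum_{j=1}^{M_g}\frac{\lambda_{g,j}}2\langle\mathbf v_{g,j},\theta\rangle_+^2+\frac1{32}(-a_g)_+^2,\\
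\text{Gate:}\quad&\frac{b_g}{32}\big(x_g^2+y_g^2+w_g^2\big),\\
\text{Drains:}\quad&W_{u_g}\big(x_g,p_g;\tfrac34,\nu_g\big)+W_{u_g}\big(y_g,q_g;\tfrac14,\nu_g\sqrt{3+\eta/3}\,\big),\\
\text{Recorder:}\quad&\frac1{48}(x_g-y_g-w_g)_+^2 .
\end{aligned}
$$

The positive parameters $\lambda_{g,j}$ and $\nu_g$ decrease very fast and are chosen in Appendix E. Problem II exchanges $x_g$ and $y_g$ in the recorder. Problem III has $\nu_g=0$ for all $g$.

Call a stage *open* if $b_g=0$ for every training sample, and *closed* otherwise. The terms work together in three steps.

1. The transport terms carry the iterate through the closed stages while nearly preserving its norm. At the first open stage they leave it near a multiple of $\mathbf s_g$, where $x_g=y_g$.
2. The drains send $x_g$ and $y_g$ to zero. Random reshuffle speeds up a drain of curvature $\beta$ by the factor $1+\eta\beta/2$. The constants are set so that $x_g$ decays faster than $y_g$ under random reshuffle, and more slowly under random sampling.
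3. If $x_g$ lags behind, the recorder raises $w_g$ permanently. No training sample penalizes this value of $w_g$, but half of all test samples do.

A constant-factor advantage in speed, of the kind studied by Ma & Zhou (2020), is thus turned into a permanent difference in test loss.

## 6 Conclusion

For smooth convex losses with coherent minimizers, SGD selects the same minimizer as gradient flow, up to an error whose worst-case order we determined for each sampling scheme. This error can decide whether the limit generalizes, and neither random reshuffle nor random sampling is always the better choice. The schemes agree asymptotically when gradient descent on the population loss converges in norm. It remains open whether the separation can appear within polynomially many epochs, and whether the factor $\gamma^2$ in Theorem 2 can be raised to $\gamma$.

---

Throughout the appendices we rescale so that $L=1$ and $\gamma=\eta\le1$.

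## A Proof of Lemma 1

A convex 1-smooth function satisfies the cocoercivity inequality

$$
\langle\nabla\ell(\theta)-\nabla\ell(\theta'),\theta-\theta'\rangle\ge\|\nabla\ell(\theta)-\nabla\ell(\theta')\|^2 .\tag{3}
$$

Expanding squares gives nonexpansiveness and (1). It also gives

$$
\frac{d}{dt}\|\psi-\omega\|^2\le-\frac2n\sum_i\|\nabla\ell_i(\psi)\|^2 .
$$

The gradient flow of a convex function that has a minimizer converges weakly to a minimizer (Bruck, 1975). Integration and weak lower semicontinuity of the norm now give (2).

By (1), $\sum_k\|\nabla\ell_{\xi(k)}(\theta_k)\|^2\le D_*^2/\eta$. If every epoch is a permutation, the steps tend to zero and every index recurs within $2n$ steps. Hence $\nabla\ell_i(\theta_k)\to0$ for all $i$. Under random sampling, taking expectations in the sum gives the same conclusion almost surely.

Therefore $\ell_i(\theta_k)\le\langle\nabla\ell_i(\theta_k),\theta_k-\omega\rangle\to0$, and all weak cluster points lie in $\Theta^*$. Since $\|\theta_k-\omega\|$ converges for every $\omega\in\Theta^*$, the sequence converges weakly (Opial, 1967). ∎

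## B Proof of Theorem 1 and Proposition 1

It suffices to treat finite $B$. The case $B=\infty$ follows from weak lower semicontinuity and Fatou's lemma.

**A one-step inequality.** Let $U$ be the mean of $\nabla\ell_i(\psi(t))$ over a time interval $I$, and let $\delta:=\nabla\ell_i(\theta)-U$. For all points $\theta$ and $y$,

$$
\|\theta-y-\eta\delta\|^2\le\|\theta-y\|^2-\frac\eta2\|\delta\|^2+2\eta\max_{t\in I}\|\psi(t)-y\|^2 .\tag{4}
$$

To see this, put $\delta(t):=\nabla\ell_i(\theta)-\nabla\ell_i(\psi(t))$. By (3),

$$
\langle\delta(t),\theta-y\rangle\ge\|\delta(t)\|^2-\|\delta(t)\|\,\|\psi(t)-y\|\ge\tfrac34\|\delta(t)\|^2-\|\psi(t)-y\|^2 .
$$

Average over $I$, apply Jensen's inequality, and expand the left side of (4) using $\eta\le1$.

**Notation.** Let $\psi_k:=\psi(k\eta)$ and $I_k:=[k\eta,(k+1)\eta]$. Let $e_k$ be the contribution of $I_k$ to $\mathcal E$. Let $U_{k,i}$ be the mean of $\nabla\ell_i(\psi(t))$ over $I_k$, and put $Z_{k,i}:=U_{k,i}-\frac1n\sum_{i'}U_{k,i'}$. By Cauchy–Schwarz,

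$$
\frac1n\sum_i\|Z_{k,i}\|^2\le\frac1n\sum_i\|U_{k,i}\|^2\le\frac{e_k}\eta,\qquad\max_{t\in I_k}\|\psi(t)-\psi_k\|^2\le\eta e_k .
$$

Define

$$
\Delta_k:=\theta_k-\psi_k,\qquad \delta_k:=\nabla\ell_{\xi(k)}(\theta_k)-U_{k,\xi(k)},\qquad \zeta_k:=Z_{k,\xi(k)} .
$$

Then $\Delta_{k+1}=\Delta_k-\eta\delta_k-\eta\zeta_k$. Apply (4) with $y=\psi_k$, and use $2\eta^2\langle\delta_k,\zeta_k\rangle\le\frac\eta4\|\delta_k\|^2+4\eta^3\|\zeta_k\|^2$. Whenever $\xi(k)$ is uniformly distributed, this gives

$$
\mathbb E\|\Delta_{k+1}\|^2\le\mathbb E\|\Delta_k\|^2-\frac\eta4\mathbb E\|\delta_k\|^2+7\eta e_k-2\eta\,\mathbb E\langle\zeta_k,\Delta_k\rangle .\tag{5}
$$

**Random sampling.** The last term of (5) vanishes. Summing over $k$ proves item 1 of Proposition 1.

For the other bounds, consider one epoch, number its steps $0,\dots,n-1$, and let $e:=\sum_{k<n}e_k$. The flow has length at most $\sqrt{n\eta e}$ during this epoch.

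**Random reshuffle, any step size.** Fix $k$. Let $\theta_k^j$ be the $k$-th iterate obtained after exchanging entries $j$ and $k$ of the permutation. The exchange preserves the distribution of the permutation, so

$$
\sum_{j<n}\mathbb E\langle\zeta_k,\theta_k^j\rangle=\mathbb E\Big\langle\sum_{j<n}Z_{k,\xi(j)},\theta_k\Big\rangle=0 .
$$

Also $\mathbb E\zeta_k=0$, and $\theta_k^j=\theta_k$ for $j\ge k$. Hence

$$
\mathbb E\langle\zeta_k,\Delta_k\rangle=\frac1n\sum_{j<k}\mathbb E\langle\zeta_k,\theta_k-\theta_k^j\rangle .
$$

For $j<k$, nonexpansiveness gives $\|\theta_k-\theta_k^j\|\le\eta\|\nabla\ell_{\xi(j)}(\theta_j)-\nabla\ell_{\xi(k)}(\theta_j)\|$. These two gradients have the same distribution. Each has root mean square norm at most $(\mathbb E\|\delta_j\|^2)^{1/2}+(e_j/\eta)^{1/2}$.

Put $A^2:=e/\eta$ and $X^2:=\sum_k\mathbb E\|\delta_k\|^2$. Cauchy–Schwarz yields $\sum_k|\mathbb E\langle\zeta_k,\Delta_k\rangle|\le2\eta A(X+A)$. By (5), the epoch increases $\mathbb E\|\Delta\|^2$ by at most

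$$
-\frac\eta4X^2+4\eta^2AX+11\eta^2A^2\le27\eta^2A^2=27\eta e .
$$

**Random reshuffle, $n\eta\le1$.** Suppose vectors $c_{j,i}$ satisfy $\sum_ic_{j,i}=0$ for every $j$. For $j\ne j'$,

$$
\mathbb E\langle c_{j,\xi(j)},c_{j',\xi(j')}\rangle=-\frac1{n(n-1)}\sum_i\langle c_{j,i},c_{j',i}\rangle .
$$

Since $-\sum_{j\ne j'}\langle c_{j,i},c_{j',i}\rangle\le\sum_j\|c_{j,i}\|^2$, it follows that

$$
\mathbb E\Big\|\sum_jc_{j,\xi(j)}\Big\|^2\le\frac2n\sum_{j,i}\|c_{j,i}\|^2 .\tag{6}
$$

Let $S_k:=\sum_{j<k}\zeta_j$. By (6), $\mathbb E\|S_k\|^2\le2e/\eta$. For the full sum we have $S_n=\sum_j(Z_{j,\xi(j)}-Z_{0,\xi(j)})$, and smoothness gives $\|U_{j,i}-U_{0,i}\|^2\le n\eta e$. Thus (6) also gives $\mathbb E\|S_n\|^2\le2n^2\eta e$.

Set $y_k:=\psi_k-\eta S_k$, so that $\theta_{k+1}-y_{k+1}=\theta_k-y_k-\eta\delta_k$. Summing (4) gives

$$
\begin{aligned}
\mathbb E\|\theta_n-y_n\|^2&\le\mathbb E\|\Delta_0\|^2-\frac\eta2X^2+4\eta\sum_{k<n}\big(\eta e_k+\eta^2\mathbb E\|S_k\|^2\big)\\
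&\le\mathbb E\|\Delta_0\|^2-\frac\eta2X^2+12n\eta^2e .
\end{aligned}
$$

Now $\Delta_n=\theta_n-y_n-\eta S_n$ and $\theta_n-y_n=\Delta_0-\eta\sum_k\delta_k$. The permutation is independent of $\Delta_0$, so $\mathbb E\langle\Delta_0,S_n\rangle=0$. Using $2\eta^2\langle\delta_k,S_n\rangle\le\frac\eta2\|\delta_k\|^2+2\eta^3\|S_n\|^2$ and $n\eta\le1$, we obtain

$$
\mathbb E\|\Delta_n\|^2\le\mathbb E\|\Delta_0\|^2+12n\eta^2e+3\eta^2\mathbb E\|S_n\|^2\le\mathbb E\|\Delta_0\|^2+18n\eta^2e .
$$

Summing the two estimates for random reshuffle over the epochs proves Theorem 1.

**Arbitrary permutations.** Let $U_i$ be the mean of $\nabla\ell_i(\psi(t))$ over the whole epoch. Set $y_0:=\psi_0$ and $y_{k+1}:=y_k-\eta U_{\xi(k)}$. Then $y_n=\psi_n$. During the epoch, both $y_k$ and $\psi(t)$ stay within $\sqrt{n\eta e}$ of $\psi_0$. By (4), each step increases $\|\theta_k-y_k\|^2$ by at most $8n\eta^2e$. Summing gives $\mathrm{err}_B\le8n^2\eta^2\mathcal E$.

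Finally, both trajectories stay within $D_*$ of the point of $\Theta^*$ nearest to $\theta_0$, so $\mathrm{err}_B\le4D_*^2$. ∎

## C Proof of Proposition 2

The following lemma is also used in Appendix E.

**Lemma 2 (Recorder).** Write $\theta=(\phi,w)$, and let $x,y$ be two coordinates of $\phi$. Suppose that

$$
\ell_i(\theta)=H_i(\phi)+\tfrac1{48}(x-y-w)_+^2,
$$

where $H_i$ and $\ell_i$ are convex and 1-smooth. Let $w_0=0$. Let $\tilde\phi_k$ be the SGD trajectory for the losses $H_i$, with the same indices and $\tilde\phi_0=\phi_0$.

1. The sequence $w_k$ is nondecreasing, and for every $J\subset\{0,\dots,k-1\}$,
$$\sum_{j\in J}(\tilde x_j-\tilde y_j)_+\le\big(24/\eta+3|J|\big)\,w_k .$$
2. If $\varepsilon\ge0$ and $\tilde x_j-\tilde y_j\le\varepsilon$ for all $j<k$, then $\|\theta_k\|\le\|\tilde\phi_k\|+2\varepsilon$.

*Proof.* We have $w_{j+1}-w_j=\frac\eta{24}(x_j-y_j-w_j)_+$, and the recorder moves $\phi$ by $\sqrt2$ times this amount. Nonexpansiveness gives $\|\phi_j-\tilde\phi_j\|\le\sqrt2\,w_j$. Hence $(\tilde x_j-\tilde y_j)_+\le\frac{24}\eta(w_{j+1}-w_j)+3w_j$, and summing proves item 1.

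In item 2, $(\tilde\phi_j,\varepsilon)_{j\le k}$ is itself an SGD trajectory for the losses $\ell_i$. It starts at distance $\varepsilon$ from $\theta_0$, so it stays within $\varepsilon$ of $\theta_j$. ∎

Take $\theta_0=(x_0,y_0,w_0)=(1,1,0)$. Let $H_i=x^2/4$ for half of the samples and $H_i=y^2/4$ for the others. Then $\Theta^*=\{(0,0,w):w\ge0\}$ and $D_*^2=2$. The flow keeps $x=y$ and $w=0$. Thus $\psi_\infty=0$ and $\mathrm{err}_\infty=w_\infty^2$.

Let $V_k$ be the number of $y$-samples minus the number of $x$-samples in the first $k$ steps. Put $m:=\lceil2/\eta\rceil\le3/\eta$. Each step multiplies either $\tilde x$ or $\tilde y$ by $1-\eta/2$, and $(1-\eta/2)^m\ge1/8$. Hence $(\tilde x_k-\tilde y_k)_+\ge\frac\eta{16}(V_k)_+$ for $k\le m$. Lemma 2 gives

$$
w_\infty\ge c\,\eta\cdot\frac1m\sum_{k=1}^m(V_k)_+ .
$$

Let $\tau_k$ be the distance from $k$ to the nearest multiple of $n$. A fixed fraction of the indices $k\le m$ satisfy $\tau_k\ge\min\{m,n\}/4$.

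- Under the fixed order that puts the $y$-samples first, $V_k=\tau_k$.
- Under random reshuffle, $V_k$ is symmetric and $\mathbb EV_k^2=\tau_k(n-\tau_k)/(n-1)\ge\tau_k/2$. Convex moments of a sum sampled without replacement are at most those with replacement (Hoeffding, 1963, Theorem 4), so $\mathbb EV_k^4\le3\tau_k^2$. Hölder's inequality gives $\mathbb E(V_k)_+\ge c\sqrt{\tau_k}$.
- Under random sampling, the same moment argument gives $\mathbb E(V_k)_+\ge c\sqrt k$.

So $\mathbb Ew_\infty$ is at least $c\eta$ times $\min\{m,n\}$, $\sqrt{\min\{m,n\}}$ and $\sqrt m$, respectively. Jensen's inequality completes the proof. ∎

## D Proof of Proposition 3

Let $\hat\theta_k$ be SGD from $\theta_0$ with a fresh sample at every step, and let $G_k$ be its stochastic gradients. By (1), $t_m:=\eta^2\sum_{k\ge m}\mathbb E\|G_k\|^2\to0$.

Let $(\phi_k)_{k\ge m}$ be gradient descent on $F$ from $\phi_m=\hat\theta_m$. Its steps are nonexpansive, and $G_k$ is conditionally unbiased. Hence

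$$
\mathbb E\|\hat\theta_{k+1}-\phi_{k+1}\|^2\le\mathbb E\|\hat\theta_k-\phi_k\|^2+\eta^2\mathbb E\|G_k\|^2,
$$

and so $\mathbb E\|\hat\theta_k-\phi_k\|^2\le t_m$.

By hypothesis, $\operatorname{dist}(\phi_k,\Theta^\circ)\to0$. Dominated convergence gives $\limsup_k\mathbb E\operatorname{dist}^2(\hat\theta_k,\Theta^\circ)\le2t_m$ for every $m$. The nonincreasing sequence $\operatorname{dist}(\hat\theta_k,\Theta^\circ)$ therefore tends to zero in mean square and almost surely. By (1), $\hat\theta_k$ converges in norm to some $\hat\theta_\infty$.

Now fix $m$. Under each scheme, the first $m$ indices are distinct with probability at least $1-m^2/n$. On this event we can couple the data so that $\theta_m=\hat\theta_m$. By (1), both trajectories then remain within $r_m:=\operatorname{dist}(\hat\theta_m,\Theta^\circ)$ of the same point of $\Theta^\circ$. Thus $F(\theta_k)\le r_m^2/2$ for $k\ge m$, and $\|\theta_\infty-\hat\theta_\infty\|\le2r_m$. Off this event, $F(\theta_k)\le D^2/2$. Let $n\to\infty$ and then $m\to\infty$. ∎

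## E Proof of Theorem 2

### E.1 Basic Properties

We require $\sum_{g,j}\lambda_{g,j}\le1/32$ and $N_g\nu_g^2\le1/24$. Every term of the loss is convex, nonnegative and positively homogeneous of degree two. The Hessian of $W_u$ has norm $\beta(1+(N_g-1)\nu^2)$. Summed over all stages, the terms have the following smoothness constants.

| Terms | Smoothness at most |
|---|---|
| Drains | $25/32$ |
| Recorders | $4/32$ |
| Gates and the terms $(-a_g)_+^2/32$ | $2/32$ |
| Remaining transport terms | $1/32$ |

So Assumption 1 holds with $L=1$. Every sample loss vanishes at $0$. Since $\mathbf v_{1,M_1}=\mathbf a_1$, every zero of a sample loss has $a_1=0$. Hence $D=1$, and $0$ is the point of $\Theta^*$ nearest to $\theta_0$. The norm is nonincreasing along every trajectory, and

$$
\frac1{64}\sum_g\big(x_g^2+y_g^2+w_g^2\big)\le F(\theta)\le\frac12\|\theta\|^2 .\tag{7}
$$

Let $m_g$ be the fraction of training samples with $b_g=1$. The first open stage $g^*$ is geometric with parameter $2^{-n}$. Therefore

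$$
\mathbb P(g^*<n)\le n2^{-n},\qquad\mathbb E[1/g^*]=\frac{n2^{-n}\ln2}{1-2^{-n}}\le2n2^{-n}.\tag{8}
$$

Let $\mathcal A$ be the event that $m_g\in\{0\}\cup[\rho2^{-g},1]$ for every $g$. The event $0<m_g<\rho2^{-g}$ requires $n>2^g/\rho$. By Chebyshev's inequality, its probability is then at most $4/n\le4\rho2^{-g}$. Thus $\mathbb P(\mathcal A)\ge1-4\rho$ for every $n$.

### E.2 The Race between the Drains

In Problem I, call random reshuffle and incremental sampling *good*, and random sampling *bad*. In Problem II, call random sampling good and random reshuffle bad.

**Lemma 3 (Race).** Fix $g\ge2$ and $\varepsilon>0$. For all sufficiently small $\nu_g>0$, the following holds. Take $2\le n\le g$ samples with distinct labels at stage $g$, and run SGD from $\mathbf s_g$ on the drains and the recorder of that stage alone. Then there is a deterministic step $k$ at which, with probability at least $1-\varepsilon$,

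$$
\|\theta_k\|\le\varepsilon\quad\text{under a good scheme},\qquad w_g\ge\eta/3200\quad\text{under the bad scheme}.
$$

All coordinates remain nonnegative.

*Proof.* A step decreases each coordinate by at most a fraction less than one of its current value, provided all coordinates are nonnegative. This proves the last claim by induction. There are finitely many choices of $n$, labels and fixed order, so we may fix them and let $\nu_g\to0$.

**Step 1: reduction of one drain to an average.** Consider $W_u(x,p;\beta,\nu)$ alone, with $p_0=0$ and $|x_0|\le1$. Put $h:=\eta\beta$ and $P:=p/\nu$. A step with label $u$ performs, simultaneously for all $u'\ne u$,

$$
P^{uu'}\leftarrow(1-h)P^{uu'}+hx,\qquad P^{u'u}\leftarrow(1-h)P^{u'u},\qquad x\leftarrow x-h\nu^2\sum_{u'\ne u}(x-P^{uu'}).
$$

We have $|x_k|\le1$, hence $|P_k^{uu'}|\le1$ and $|x_{k+1}-x_k|\le2N_g\nu^2$.

Let $Q_k$ follow the recursion for $P_k$ with $x$ replaced by $1$ and $Q_0=0$. It does not depend on $\nu$. The difference $P_k^{uu'}-x_kQ_k^{uu'}$ is multiplied by $1-h$ at each visit to $u$ or $u'$, and is perturbed by at most $2N_g\nu^2$ per step. For a training label $u$, its mean absolute value is therefore $O(\nu^2)$, uniformly in $k$. Writing $u(k)$ for the label used at step $k$, we obtain

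$$
x_{k+1}=(1-\nu^2Y_k)x_k+r_k,\qquad Y_k:=h\sum_{u'\ne u(k)}\big(1-Q_k^{u(k)u'}\big),\qquad\mathbb E|r_k|=O(\nu^4).\tag{9}
$$

**Step 2: the average under each scheme.** Let $u$ be a training label. If $u'$ is not a training label, then $Q_k^{uu'}\to1$. Otherwise, write $\chi(h)/2$ for the limiting mean of $1-Q^{uu'}$ just before a visit to $u$.

- *Random sampling.* The limiting mean $\bar Q$ satisfies $h(1-\bar Q)=h\bar Q$, and the next index is independent of $Q$. Thus $\chi(h)=1$.
- *Random reshuffle.* At the start of an epoch, $\bar Q=(1-h)^2\bar Q+h(2-h)/2$, so $\bar Q=1/2$. The label $u'$ precedes $u$ with probability $1/2$, so the mean just before $u$ is $(1-h/2)/2$. Thus $\chi(h)=1+h/2$.
- *Incremental sampling.* The two labels alternate. Just before $u$, $\bar Q=(1-h)^2\bar Q+h(1-h)$. Thus $\chi(h)=1/(1-h/2)$.

The Cesàro means of $\mathbb EY_k$ therefore tend to $\bar Y:=(n-1)h\chi(h)/2$.

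The variables $Y_k$ are bounded. Their covariances decay geometrically in the lag, because the epochs are independent and $Q^{uu'}$ forgets its past by a factor $1-h$ at each visit. Hence $k^{-1}\sum_{j<k}Y_j\to\bar Y$ in probability.

Since $Y_j\ge0$, it follows that $\nu^2\sum_{j<t/\nu^2}Y_j\to\bar Yt$ in probability, uniformly for $t$ in bounded intervals. By (9), for every fixed $T$,

$$
\max_{k\le T/\nu^2}\big|x_k-x_0e^{-\bar Y\nu^2k}\big|\to0\quad\text{in probability}.
$$

Also $\|p_k\|\le N_g\nu\to0$.

**Step 3: comparison of the two drains.** Use the time variable $t:=\frac38\eta(n-1)\nu_g^2k$. Without the recorder, $(\tilde x,\tilde y)$ converges in the above sense to $(e^{-c_xt},e^{-c_yt})/\sqrt2$, where

$$
c_x=\chi(3\eta/4),\qquad c_y=(1+\eta/9)\,\chi(\eta/4).
$$

Both exponents lie in $[1,2]$. Under random sampling, $c_y-c_x=\eta/9$. Under random reshuffle, $c_x=1+3\eta/8$ and $c_y\le1+\eta/4$. Under incremental sampling, $\chi(3\eta/4)/\chi(\eta/4)\ge1+\eta/4$. In the last two cases, $c_x-c_y\ge\eta/9$.

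The input to the recorder is $\tilde x-\tilde y$ in Problem I and $\tilde y-\tilde x$ in Problem II. Let $k$ be the first step with $t>\max\{2,\ln(4/\varepsilon)\}$. The following statements hold with probability tending to one.

- Under a good scheme, the input is at most $\varepsilon/4$ up to step $k$, and $\|\tilde\phi_k\|\le\varepsilon/2$. Item 2 of Lemma 2 gives $\|\theta_k\|\le\varepsilon$.
- Under the bad scheme, the input is at least $\eta/800$ for all $t\in[1,2]$, because $e^{-4}(1-e^{-\eta/9})/\sqrt2>\eta/800$. The number of these steps tends to infinity, so item 1 of Lemma 2 gives $w_g\ge\eta/3200$. ∎

### E.3 Transport through the Stages

List the parameters in the order

$$
\lambda_{1,1},\dots,\lambda_{1,M_1},\nu_1,\lambda_{2,1},\dots,\lambda_{2,M_2},\nu_2,\dots
$$

The *truncation* at a parameter sets all later parameters to zero. Started at $\theta_0$, a truncation moves only finitely many coordinates and depends on only finitely many bits and labels.

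For $g\le g^*$, let $\Pi_g$ be the plane spanned by $\mathbf a_g$ and $\mathbf a_{g+1}$ if stage $g$ is closed, and by $\mathbf a_g$ and $\mathbf d_g$ if it is open. Define ideal points as follows. Put $\mathbf o_{1,0}:=\theta_0$. Let $\mathbf o_{g,j}$ be the orthogonal projection of $\mathbf o_{g,j-1}$ onto the line $\Pi_g\cap\mathbf v_{g,j}^\perp$, and let $\mathbf o_{g+1,0}:=\mathbf o_{g,M_g}$.

With $\alpha=j\pi/(2M_g)$, this line makes the angle $\alpha$ with $\mathbf a_g$ in the open case. In the closed case, the angle is $\arctan(\sigma_g^{-1}\tan\alpha)$. In both cases the angle increases from $0$ to $\pi/2$, with increments at most $\pi/(2M_g\sigma_g)$. The squared increments sum to at most $\rho2^{-g}$, so stage $g$ loses at most this fraction of the squared norm. Consequently,

$$
\mathbf o_{g^*,M_{g^*}}=r\,\mathbf d_{g^*}\quad\text{with}\quad1-\rho\le r\le1 .\tag{10}
$$

**Lemma 4 (One rotation).** Let $g\le g^*$. For the truncation at $\lambda_{g,j}$, the point $\mathbf o_{g,j}$ has zero training loss, and the gradient flow from $\mathbf o_{g,j-1}$ converges to it. The convergence is uniform over all $n$ and all such training sets in $\mathcal A$.

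*Proof.* Write $\lambda=\lambda_{g,j}$ and $\mathbf v=\mathbf v_{g,j}$. First consider the flow from $\mathbf o_{g,j-1}$ of the quadratic

$$
\frac\lambda2\langle\mathbf v,\theta\rangle^2+\frac{m_g}{32}(x_g^2+y_g^2).
$$

It stays in the span of $\mathbf a_g,\mathbf a_{g+1},\mathbf s_g$. It converges to the projection of its initial point onto the null space of the quadratic, which is $\mathbf o_{g,j}$. The convergence is exponential. By compactness, the rate is uniform over $m_g\in\{0\}\cup[\rho2^{-g},1]$.

Put $A:=\langle\mathbf v,\theta\rangle$, $S:=\langle\mathbf s_g,\theta\rangle$ and $\kappa:=-\langle\mathbf v,\mathbf s_g\rangle\ge0$. Along this flow,

$$
A'=-\lambda A+\frac{m_g}{16}\kappa S,\qquad S'=\lambda\kappa A-\frac{m_g}{16}S .
$$

Both quantities start nonnegative and hence remain nonnegative. So $a_g$ decreases to its nonnegative limit, and $a_{g+1}$ is nondecreasing. Moreover, $S$ never falls below its initial value, since it starts at zero in the closed case and is nondecreasing in the open case.

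It follows that $\langle\mathbf v_{g,j'},\theta\rangle\le0$ throughout for every $j'<j$, since this holds initially. The transport terms of earlier stages vanish, because $a_g\ge0$ and all earlier coordinates are zero. The recorders vanish, because $x_g=y_g$ and $w_g=0$. The drains vanish, because $\nu_g=0$ in this truncation and all $p,q$ coordinates are zero. Thus the trajectory is also the gradient flow of the truncated training loss, and this loss is zero at its limit. ∎

### E.4 Choice of the Parameters

We choose the parameters in order, using the following operation.

**Freezing.** Suppose that the parameters up to some position have been chosen. To *freeze with horizon $T$ and tolerance $\varepsilon$* means to require that the $l$-th later parameter changes every sample gradient on the unit ball by at most $\varepsilon2^{-l}/T$. This holds whenever that parameter is small enough.

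By nonexpansiveness, the trajectory of the current truncation then stays within $\varepsilon$ of that of any later truncation and of the full problem. This is valid for $T$ steps or flow time $T$, for any common initial point in the unit ball and any common indices. Each parameter will receive only finitely many restrictions, so it can be chosen positive.

**Rule 1: after each transport weight.** Suppose $\lambda_{g,j}$ is the $i$-th transport weight. Put $\varepsilon_i:=\rho2^{-i-1}$ and $t_0:=0$. Choose $t_i>t_{i-1}$ so that the flow in Lemma 4 is within $\varepsilon_i$ of $\mathbf o_{g,j}$ after time $t_i-t_{i-1}$. Freeze with horizon $t_i$ and tolerance $\varepsilon_i$.

On $\mathcal A\cap\{g\le g^*\}$, induction and nonexpansiveness show that the flow of this truncation from $\theta_0$ is within $2\sum_{l\le i}\varepsilon_l\le\rho$ of $\mathbf o_{g,j}$ at time $t_i$. It remains so afterwards, because $\mathbf o_{g,j}$ is a minimizer.

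**Consequences for the truncation at $\lambda_{g,M_g}$.** Suppose that $g^*=g$. This truncation is finite-dimensional, so SGD almost surely converges in norm to a common minimizer. We claim that its limit is

$$
R\,\mathbf d_g\qquad\text{for some random }R\in[0,1].\tag{11}
$$

At the limit, the transport terms force $a_1=\dots=a_g=0$. In each earlier stage, the gate forces $x=y=w=0$, and the drains then force every $p,q$ coordinate that ever moved to be zero. The remaining coordinates are moved only by the transport terms of stage $g$, always along $+\mathbf d_g$. This proves (11).

If $\mathcal A$ also holds, then (10) and Rule 1 give $\|\psi_\infty-\mathbf d_g\|\le2\rho$. By (2) with $\omega=0$, we have $\mathcal E\le2\rho$. Under random reshuffle and under random sampling, Theorem 1 and Proposition 1 now give $\mathbb E\|R\mathbf d_g-\psi_\infty\|^2\le54\rho$. By Markov's inequality, conditionally on any such training set,

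$$
\mathbb P(R\ge3/4)\ge0.9 .\tag{12}
$$

The next two rules are used only for Problems I and II, and only for $g\ge2$.

**Rule 2: before choosing $\nu_g$.** Choose a multiple $T_g$ of $g!$ such that the truncated iterate at step $T_g$ is within $1/g$ of its limit (11) with probability at least $1-1/g$. We require this for all $2\le n\le g$, all training sets with $g^*=g$, and all three schemes, including every fixed order. These are finitely many cases. Freeze with horizon $T_g$ and tolerance $1/g$.

**Rule 3: choosing $\nu_g$.** Take $\nu_g$ small enough for all earlier restrictions and for Lemma 3 with $\varepsilon=1/g$. Freeze with tolerance $1/g$ and with horizon equal to the largest step $k$ given by that lemma.

None of these choices depends on the actual sample size.

### E.5 Completion of the Proof

**Problems I and II.** Let $n\ge2$, and condition on $g^*=g\ge n$. The labels are independent of the bits, so those at stage $g$ are distinct with probability at least $1-n^2/N_g\ge1-1/g$. Assume that they are distinct.

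By Rule 2 and $\|\mathbf d_g-\mathbf s_g\|\le2\sigma_g$, the iterate of the full problem satisfies

$$
\|\theta_{T_g}-R\,\mathbf s_g\|\le3/g
$$

with probability at least $1-1/g$. Step $T_g$ begins an epoch, so the later indices have the law of a new run.

Start the truncation at $\nu_g$ from $R\,\mathbf s_g$ with these indices. Its trajectory is $R$ times the trajectory of Lemma 3. Indeed, the updates are positively homogeneous and the gate is open. The transport terms are inactive, because all $a$-coordinates are zero and $x_g,y_g\ge0$.

By nonexpansiveness and Rule 3, the full trajectory at step $T_g+k$ is within $4/g$ of this scaled trajectory at step $k$. We combine the events by a union bound, so $R$ need not be independent of the later indices.

*Good schemes.* With conditional probability at least $1-3/g$, we have $\|\theta_{T_g+k}\|\le5/g$. The norm never increases afterwards. By (7) and (8),

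$$
\overline R_n\le\tfrac12\,\mathbb P(g^*<n)+14\,\mathbb E[1/g^*]\le29\,n2^{-n}.
$$

The final bound also holds for $n=1$, since $F\le1/2$ along every trajectory.

*The bad scheme.* Let $n\ge C/\eta$ with $C$ a large absolute constant. By (8), (12), Lemma 3 and $\mathbb P(\mathcal A)\ge1-4\rho$, with probability at least $1/2$ the trajectory reaches

$$
w_{g^*}\ge\frac34\cdot\frac\eta{3200}-\frac4n\ge\frac\eta{6400}.
$$

Stage $g^*$ is open, so only the recorder acts on $w_{g^*}$, and this coordinate never decreases. The bound passes to the weak limit, and (7) gives $\underline R_n\ge c\eta^2$.

**Problem III.** Only Rule 1 is used, so the problem does not depend on $\eta$. Since all $\nu_g$ are zero, $\mathbf s_{g^*}$ has zero training loss for the full problem. On $\mathcal A$, Rule 1 and (10) show that the full flow comes within $5\rho$ of $\mathbf s_{g^*}$. Hence $\|\psi_\infty-\mathbf s_{g^*}\|\le5\rho$, and $\mathcal E\le5\rho$ by (2).

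Theorem 1 and Proposition 1 give $\mathbb E\|\theta_\infty-\psi_\infty\|^2\le135\rho$ under random reshuffle and random sampling. The same bound holds for full gradient descent, which is random sampling applied to the single loss $f$. Thus $\|\theta_\infty-\mathbf s_{g^*}\|\le1/2$ with probability at least $0.9$. On this event, (7) gives $F(\theta_\infty)\ge1/256$. Therefore $\underline R_n\ge1/300$ for all $n\ge1$ and all $\eta\in(0,1]$.

**Finite-dimensional versions.** Keep only the first $G$ stages and the coordinate $a_{G+1}$. All the arguments above apply on the event $g^*\le G$. For $n\le N$, its complement has probability at most $\exp(-G2^{-N})$. Taking $G$ large preserves all the bounds, after adjusting the absolute constants. ∎
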